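\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\odds}{\mathrm{odds}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof of the Levis--Kennedy expansion\\
for the permutation missingness model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In their discussion of \citet{nabi2022}, \citet{levis2025} study a mean outcome
in the permutation model of \citet{robins1997}, where data are missing not at
random. Their main result, their Lemma~1, is a von Mises expansion for the mean
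among nonrespondents, with an explicit influence function and an exact remainder.
Here we show that it follows from one algebraic identity with six terms. Five of
the terms have mean zero by the definitions of the target and the nuisance
functions, and the sixth yields the remainder. We give (i) a direct proof of
their identification formula, (ii) the proof of their expansion, for real-valued
outcomes and arbitrary covariates, and (iii) their expansion for binary outcomes,
as a special case of the same identity. The results are due to Levis and Kennedy.
What we add is the proofs and a shorter form for each remainder.

\section{Other routes to the influence function}

\citet{levis2025} do not write out a proof of their lemma. They refer to the
method of \citet[Section~4]{kennedy2022}, in which one finds a candidate
influence function by differentiating as though the data were discrete, and then
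rearranges the remainder until it is visibly of second order. They carry this out
for a binary outcome with a known odds ratio, where it takes a separate
calculation and two applications of the mean value theorem. We know of no earlier
written proof of their general remainder formula.

The closest earlier work is \citet[Appendix~E]{guo2023}. There the efficient
influence function of a full data mean in this model is derived in two stages,
one for each missing variable. One can also view the problem as two-phase
sampling \citep{robins1994,rose2011}. That route starts from an influence function
and a remainder for the problem with the covariate always observed, and then
transfers both to the observed data; see \citet{williamson2026} for a recent
remainder calculation of this kind.

The proof below needs no intermediate estimation problem, derivative, or tangent
space. It does borrow two familiar ideas. One is to offset the error in a nuisance
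function by adding a weighted residual, as in \citet{robins1994} and
\citet{chernozhukov2022}. The other is that the resulting bias can be an exact
product of errors, the mixed bias property of \citet{rotnitzky2021}. We use no
theorem from any of these papers.

\section{Moment equations and identification}

We observe $O=(R_1,R_2,Y,X)$. Here $Y=Y^{(1)}\in\mathbb{R}$ if $R_1=1$ and
$X=X^{(1)}$ if $R_2=1$, and each equals the symbol ``?'' otherwise. Write
\[
C=R_1R_2,\qquad D=(1-R_1)R_2,\qquad p=\E(D).
\]
The left column below lists the nuisance functions of \citet{levis2025}, and the
right column lists our abbreviations:
\begin{align*}
\zeta(Y)&=\Pb[R_2=1\mid R_1=1,Y], & q(Y)&=1/\zeta,\\
\alpha(X)&=\E(q\mid C=1,X), & m(X)&=\beta/\alpha,\\
\beta(X)&=\E(qY\mid C=1,X), & w(X)&=(1-\gamma)/(\alpha\gamma),\\
\gamma(X)&=\Pb[R_1=1\mid R_2=1,X], & e(X,Y)&=w\,(Y-m)-\delta,\\
\delta(Y)&=\E\{w\,(Y-m)\mid C=1,Y\}.
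\end{align*}
Arguments of these functions are suppressed, so $w\,(Y-m)$ is a product. The
target functional is
\[
\theta=\theta(\Pb)=\E(m\mid D=1).
\]
A bar marks a quantity computed under a second law $\ol\Pb$, and
$\Delta a=\ol a-a$. The symbol $\E$ always refers to $\Pb$.

We spell out the existence conditions that the original statements leave
implicit. Under each law, $p$, $\zeta$ and $\gamma$ are positive, and that law's
versions of $Dm$, $CqY$, $CqwY$, $Cqwm$ and $Cq\delta$ are integrable. These
products remain $\Pb$-integrable when any of their factors is barred. Nothing is
assumed bounded, or bounded away from zero.

The definitions of $\theta$, $w$, $m$, $q$ and $\delta$ say, in this order, that
\begin{subequations}\label{eq:mom}
\begin{align}
\E\{D(m-\theta)\}&=0,\label{eq:a}\\
\E\{(D-Cqw)\,f(X)\}&=0,\label{eq:b}\\
\E\{Cq\,(Y-m)\,f(X)\}&=0,\label{eq:c}\\
\E\{(R_1-Cq)\,g(Y)\}&=0,\label{eq:d}\\
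\E\{Ce\,g(Y)\}&=0,\label{eq:e}
\end{align}
\end{subequations}
for all $f$ and $g$ that make the products integrable. For \eqref{eq:b} and
\eqref{eq:c}, note that $D$, $Cq$ and $CqY$ have conditional means $1-\gamma$,
$\gamma\alpha$ and $\gamma\beta$ given $(R_2=1,X)$. For \eqref{eq:d} and
\eqref{eq:e}, condition on $(R_1=1,Y)$ and on $(C=1,Y)$, respectively.

These equations require no assumption on the missingness mechanism. The
permutation model,
\begin{equation}\label{eq:model}
R_1\ind Y^{(1)}\mid X^{(1)},\qquad R_2\ind (Y^{(1)},X^{(1)})\mid Y,R_1,
\end{equation}
serves only to interpret $\theta$, as the next result shows.

\begin{proposition}[\citealp{levis2025}, Proposition~1]
If \eqref{eq:model} holds and $Y^{(1)}$ is integrable, then
$\theta=\E(Y^{(1)}\mid R_1=0)$. Consequently
$\E(Y^{(1)})=\Pb[R_1=1]\,\E(Y\mid R_1=1)+\Pb[R_1=0]\,\theta$.
\end{proposition}

\begin{proof}
Let $m^*(x)=\E(Y^{(1)}\mid X^{(1)}=x)$. By the first independence, this is also
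the regression within each level of $R_1$. By the second,
$\E(Cq\mid R_1,X^{(1)},Y^{(1)})=R_1$. So for bounded $f$,
\[
\E[Cq\{Y-m^*(X)\}f(X)]=\E[R_1\{Y^{(1)}-m^*(X^{(1)})\}f(X^{(1)})]=0.
\]
The left side is $\E\{R_2\gamma\alpha\,(m-m^*)f\}$, so $m=m^*$ almost surely on
$\{R_2=1\}$. On $\{R_1=0\}$ the variable $Y$ is constant, so
$R_2\ind X^{(1)}\mid R_1=0$. Therefore
$\E(Y^{(1)}\mid R_1=0)=\E\{m^*(X^{(1)})\mid R_1=0\}=\E(m\mid D=1)$.
\end{proof}

\section{The expansion and its use in estimation}

We now come to the main result. Displays \eqref{eq:if} and \eqref{eq:long} are
the influence function and remainder of Levis and Kennedy, term for term, written
with our abbreviations.

\begin{lemma}[\citealp{levis2025}, Lemma~1]\label{lem:main}
We have
\begin{equation}\label{eq:vm}
\theta(\ol\Pb)-\theta(\Pb)=\int\varphi(o;\ol\Pb)\,d(\ol\Pb-\Pb)(o)
+R_\theta(\ol\Pb;\Pb),
\end{equation}
where
\begin{equation}\label{eq:if}
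\varphi(O;\Pb)=\frac1p\Big\{D(m-\theta)+Cqw\,(Y-m)-R_1(R_2q-1)\delta\Big\}
\end{equation}
has mean zero under $\Pb$, and
\begin{equation}\label{eq:long}
\begin{aligned}
R_\theta(\ol\Pb;\Pb)=\Big(1-\frac{p}{\ol p}\Big)\Delta\theta
+\frac1{\ol p}\,\E\Big[&R_2\,\Delta m\,\Big\{(1-\gamma)
-\frac{\alpha}{\ol\alpha}\frac{\gamma}{\ol\gamma}(1-\ol\gamma)\Big\}\\
&-C\ol w\,\Delta m\,\Delta q-C\,\Delta q\,\Delta\delta
+C(Y-m)\,\Delta q\,\Delta w\Big].
\end{aligned}
\end{equation}
Equivalently,
\begin{equation}\label{eq:short}
\ol p\,R_\theta(\ol\Pb;\Pb)=\Delta p\,\Delta\theta
+\E\big\{C(\Delta q\,\Delta e-q\,\Delta w\,\Delta m)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
At every data point,
\begin{equation}\label{eq:key}
\begin{aligned}
D(\ol m-\theta)+C\ol q\,\ol e+R_1\ol\delta
={}&\underbrace{D(m-\theta)}_{\eqref{eq:a}}
+\underbrace{(D-Cqw)\,\Delta m}_{\eqref{eq:b}}
+\underbrace{Cq\,(Y-m)\,\ol w}_{\eqref{eq:c}}\\
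&+\underbrace{(R_1-Cq)\,\ol\delta}_{\eqref{eq:d}}
+\underbrace{Ce\,\Delta q}_{\eqref{eq:e}}
+\,C(\Delta q\,\Delta e-q\,\Delta w\,\Delta m).
\end{aligned}
\end{equation}
Indeed, on the right the coefficient of $D$ is $\ol m-\theta$, that of
$C\Delta q$ is $e+\Delta e=\ol e$, and that of $Cq$ is
$\ol w\,(Y-m)-(w+\Delta w)\Delta m-\ol\delta=\ol e$.

Each marked term has mean zero by the equation beneath it, and the left side is
$\ol p\,\varphi(O;\ol\Pb)+D\,\Delta\theta$. Hence
\[
\ol p\,\E\{\varphi(O;\ol\Pb)\}+p\,\Delta\theta
=\E\big\{C(\Delta q\,\Delta e-q\,\Delta w\,\Delta m)\big\}.
\]
Taking the two laws equal shows that $\varphi$ has mean zero under its own law.
So the remainder in \eqref{eq:vm} is $\Delta\theta+\E\{\varphi(O;\ol\Pb)\}$, and
\eqref{eq:short} follows.

To pass to \eqref{eq:long}, condition on $(R_2=1,X)$. This turns
$-Cq\,\Delta w\,\Delta m$ into $R_2\gamma\alpha\,(w-\ol w)\Delta m$, the first
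term in the square brackets. The other three terms are $C\Delta q$ times
$\Delta e=-\ol w\,\Delta m-\Delta\delta+(Y-m)\Delta w$.
\end{proof}

\begin{remark}
The identity also shows how to find $\varphi$. Start from $D(m-\theta)$ and add
the residuals $Cq\,(Y-m)$ and $R_1-Cq$, which define $m$ and $q$, with unknown
multipliers $w(X)$ and $\delta(Y)$. The terms of \eqref{eq:key} that are linear in
$\Delta m$ and $\Delta q$ have mean zero for all perturbations exactly when
\eqref{eq:b} and \eqref{eq:e} hold. These two equations determine $w$ and
$\delta$.
\end{remark}

Now let $Y$ be binary. Put $c=\E(C)$ and $\mu(X)=\E(Y\mid C=1,X)$, let $P_{st}$
be the law of $X$ given $(R_1,R_2)=(s,t)$, and define
\[
\rho=\frac{\odds(Y=1\mid C=1)}{\odds(Y=1\mid R_1=1)},\qquad
\xi=\frac{\mu}{1-\mu},\qquad
\varpi=\frac{dP_{01}}{dP_{11}}=\frac cp\,\frac{1-\gamma}{\gamma},
\]
where all odds are taken to be positive and finite.

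\begin{corollary}[\citealp{levis2025}, Corollary~1]\label{cor:id}
For binary $Y$, we have $\theta=\E\{\xi/(\rho+\xi)\mid D=1\}$.
\end{corollary}

\begin{proof}
Bayes' rule gives $\rho=\zeta(1)/\zeta(0)$, so $q$ is a constant multiple of
$\rho^{1-Y}$. The constant cancels in $m=\beta/\alpha$, which leaves
$m=\mu/\{\mu+\rho(1-\mu)\}=\xi/(\rho+\xi)$.
\end{proof}

Knowing $\rho$ thus amounts to knowing the weight $q$ up to an irrelevant
constant. The second expansion of Levis and Kennedy is then the case $\Delta q=0$
of \eqref{eq:key}.

\begin{corollary}[\citealp{levis2025}, Corollary~2]\label{cor:bin}
Let $Y$ be binary, and let $\Pb$ and $\ol\Pb$ share a known value of $\rho$. Then
\eqref{eq:vm} also holds with
\begin{gather}
\varphi(O;\Pb)=\rho\Big(\frac{1+\xi}{\rho+\xi}\Big)^2\frac{C\varpi}{c}
\Big(Y-\frac{\xi}{1+\xi}\Big)+\frac Dp\Big(\frac{\xi}{\rho+\xi}-\theta\Big),
\label{eq:binif}\\
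\ol p\,R_\theta(\ol\Pb;\Pb)=\Delta p\,\Delta\theta
-\E\big(Cq\,\Delta w\,\Delta m\big),\label{eq:binrem}
\end{gather}
where now $q=\rho^{1-Y}$, and $\alpha$, $\beta$, $m$, $w$ are built from this
weight.
\end{corollary}

\begin{proof}
Rescaling $q$ leaves $m$, $\theta$ and $qw$ unchanged, so
\eqref{eq:a}--\eqref{eq:c} still hold. Use the algebraic identity \eqref{eq:key}
with $\ol q=q$ and with $\delta$ and $\ol\delta$ replaced by zero. Its fourth and
fifth terms vanish identically. Taking expectations as before gives
\eqref{eq:vm} and \eqref{eq:binrem}, with
$p\,\varphi=D(m-\theta)+Cqw\,(Y-m)$. This agrees with \eqref{eq:binif} because
\[
\alpha=\frac{\rho+\xi}{1+\xi},\qquad w=\frac{p\,\varpi}{c\,\alpha},\qquad
q\,(Y-m)=\frac{\rho}{\alpha}(Y-\mu),
\]
the last by substituting $m=\mu/\alpha$ at $Y=0$ and at $Y=1$.
\end{proof}

The appendix checks that \eqref{eq:binrem} equals the four-term remainder printed
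by Levis and Kennedy. It also records the routine step from
Lemma~\ref{lem:main} to pathwise differentiability.

For estimation, it is useful that \eqref{eq:key} does not require the barred
functions to come from a common law. They may be separately fitted estimates
$(\widehat q,\widehat w,\widehat m,\widehat\delta)$, held fixed, with
$\widehat e=\widehat w\,(Y-\widehat m)-\widehat\delta$. Setting the sample mean
$\Pn$ of the left side of \eqref{eq:key} to zero gives the one-step estimator
\[
\widehat\theta=\Pn\big(D\widehat m+C\widehat q\,\widehat e
+R_1\widehat\delta\,\big)\big/\,\Pn(D).
\]
The bias of its estimating function is exactly
$\E\{C(\Delta q\,\Delta e-q\,\Delta w\,\Delta m)\}$. This vanishes if the
functions in any one of the sets $\{q,w\}$, $\{q,m\}$ or $\{w,m,\delta\}$ are
correct.

\appendix
\section*{Appendix}

\subsection*{The published form of the remainder in Corollary~\ref{cor:bin}}

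In our notation, the remainder given by \citet{levis2025} is
\begin{equation}\label{eq:pub}
-\frac{c}{\ol c}\int\Delta m\,\Delta\varpi\,dP_{11}
+\frac{c}{\ol c}\int S\,\ol\varpi\,dP_{11}
+\Big(\frac{p}{\ol p}-\frac{c}{\ol c}\Big)\int\Delta m\,dP_{01}
+\Big(1-\frac{p}{\ol p}\Big)\Delta\theta.
\end{equation}
Here $S=S_{2g}+\rho S_{2f}/(\rho+\ol\xi)^2$, and their two mean value terms equal
$S_{2f}=\Delta\xi-(1+\ol\xi)^2\Delta\mu$ and
$S_{2g}=\Delta m-\rho\,\Delta\xi/(\rho+\ol\xi)^2$. From $m=\mu/\alpha$ and
$\alpha=\rho+(1-\rho)\mu$ we get $\Delta m=\rho\,\Delta\mu/(\alpha\ol\alpha)$, so
\[
S=\Delta m-\rho\,\Delta\mu/\ol\alpha^{\,2}=(1-\alpha/\ol\alpha)\,\Delta m.
\]
Since $dP_{01}=\varpi\,dP_{11}$ and $p\varpi=c\alpha w$, the first three terms of
\eqref{eq:pub} sum to
\[
\int\Big(\frac{p}{\ol p}\,\varpi
-\frac{c}{\ol c}\,\frac{\alpha}{\ol\alpha}\,\ol\varpi\Big)\Delta m\,dP_{11}
=-\frac{c}{\ol p}\int\alpha\,\Delta w\,\Delta m\,dP_{11}
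=-\frac1{\ol p}\,\E(Cq\,\Delta w\,\Delta m).
\]
Thus \eqref{eq:pub} is the remainder in \eqref{eq:binrem}.

\subsection*{Pathwise differentiability}

Return to the setting of Lemma~\ref{lem:main}, and let $d\ol\Pb=(1+ts)\,d\Pb$
with $s$ bounded and of mean zero. All $O(\cdot)$ terms below are uniform in the
data as $t\to0$. Each conditional law changes by a factor $1+O(t)$, and hence so
do $p$, $q$, $\gamma$, $1-\gamma$, $\alpha$ and $w$. Put
\[
v=\E(q\,|Y-m|\mid C=1,X)/\alpha,\qquad H=w\,(|Y-m|+v),
\]
so that $\E(CqH)=2\,\E(Cqw\,|Y-m|)<\infty$. Given $(C=1,X)$, the $\ol\Pb$-mean of
$\ol q\,(Y-m)$ is $\ol\alpha\,\Delta m$, while the $\Pb$-mean of $q\,(Y-m)$ is
zero. Hence $\Delta m=O(t)\,v$, and in turn
$\Delta e=O(t)\{H+\E(H\mid C=1,Y)\}$. These bounds let us apply \eqref{eq:vm} and
\eqref{eq:short} with the two laws exchanged, which gives
\[
\Delta\theta=t\,\E\{\varphi(O;\Pb)\,s\}+O(t)\,\Delta\theta+O(t^2).
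\]
The derivative of $\theta$ at $t=0$ is therefore $\E(\varphi s)$. Bounded
mean-zero scores are dense in the mean-zero part of $L_2(\Pb)$, so \eqref{eq:if}
is the nonparametric efficient influence function whenever its variance is finite.

\end{document}
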